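# Decomposition of Reverse Convex Programs of Arbitrary Rank and Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy and Nghia proposed a decomposition method for convex programs with an additional reverse convex constraint of low rank. We replace the rank by a width. The convex constraints are assumed to form $k$ blocks of any dimension, coupled along a tree by linear equations of rank at most $w$ at each block. The nonconvex constraint is a sum of $k$ terms of rank $m$, one for each block, with known moduli of continuity. In finitely many steps, our algorithm proves infeasibility or finds a point that satisfies all convex constraints exactly, violates the nonconvex one by at most $\varepsilon$, and costs no more than the optimum. For fixed $w,m$ and Lipschitz terms with total normalized constant $L$, the number of convex subproblems is polynomial in $L/\varepsilon$ and nearly linear in $k$, although the rank is $km$. No constraint qualification is needed, and conditioning enters only through a double logarithm. A second version, polynomial in $k$, attains the exponent $(w+m-1)/2$ of $1/\varepsilon$, which is optimal for deterministic methods based on convex minimization over the convex feasible set.

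## 1. Introduction

The subject of this paper is the problem

$$\min\{\langle c,x\rangle \mid x\in D,\ f(x)\le 1\},\qquad f(x)=\sum_{v\in T}\varphi_v(g_v(x_v)), \tag{P}$$

where $T$ is a tree with $k$ nodes of degree at most three, and $x=(x_v)_{v\in T}$ consists of blocks of arbitrary dimensions. The optimal value is denoted by $\gamma^*$, with $\gamma^*=+\infty$ if (P) is infeasible. Following Tuy and Nghia [18], we call $x$ an *$\varepsilon$-approximate optimal solution* if

$$x\in D,\qquad f(x)\le 1+\varepsilon,\qquad \langle c,x\rangle\le\gamma^*. \tag{1.1}$$

We make three assumptions.

**(A1)** The set $D$ is nonempty and has the form
$$D=\{x\mid x_v\in D_v\ (v\in T),\ \ A_{uv}x_u=A_{vu}x_v\ \text{ for every edge } uv\},$$
with compact convex sets $D_v$. For each $v$, the matrix $A_v$ obtained by stacking the $A_{vu}$ has rank at most $w$. The objective depends on one block only.

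**(A2)** The map $g_v$ is continuous from $D_v$ to a given compact convex set $Y_v\subset R^m$, $m\ge1$. For some closed convex cone $K_v$, the map $g_v$ is convex and $\varphi_v:Y_v\to R$ is nondecreasing in the order induced by $K_v$.

**(A3)** Each $\varphi_v$ is continuous, and numbers $L_v>0$ are known such that, with $L=\sum_vL_v\ge\varepsilon$ and $\theta=\varepsilon/(10L)$,
$$|\varphi_v(y)-\varphi_v(y')|\le\begin{cases}L_v&\text{for all } y,y'\in Y_v,\\ \theta L_v&\text{if also } |y-y'|\le\theta\operatorname{diam}Y_v.\end{cases}$$

We call $w$ the *width*. A general linear objective is brought to the form (A1) by passing its partial sums along the edges, which raises $w$ by at most three. If $\varphi_v$ is Lipschitz, $L_v$ can be its Lipschitz constant times $\operatorname{diam}Y_v$, independently of $\varepsilon$. If the $\varphi_v$ are merely continuous, any sufficiently large common value of the $L_v$ will do. Quasiconcavity is not assumed.

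The following problems are of this type.

(1) *Low rank reverse convex programs.* The case $k=1$, $w=0$ is the problem of [18] with a continuous function $\varphi$.

(2) *Block-angular and multistage programs* with a separable reverse convex constraint. If there are $p$ linking equations, or the state has dimension $p$, then $T$ is a path and $w\le 2p+2$, the objective included.

(3) *Multiplicative constraints with many factors*, $\prod_v g_v(x_v)\le1$, where $g_v$ is convex and $0<\alpha_v\le g_v\le\rho\alpha_v$. Here one can take $\varphi_v(y)=(1+\ln y)/k$ and $L=\rho$. Then (1.1) bounds the geometric mean of the factors by $e^\varepsilon$.

The main theorem of [18, Theorem 4] states that the accumulation points of a polyhedral annexation method are $\varepsilon$-approximate optimal. It gives no bound on the work. Finite variants of outer approximation are studied in [5]. Complexity bounds for related low rank and d.c. problems are given in [9, 10, 14, 16, 20], and they are exponential in the rank. Problem (P) has rank $km$, so these bounds are exponential in $k$.

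Methods that exploit separability avoid this growth, but do not give (1.1) in general.

- The Shapley–Folkman estimates [2, 19] leave an error that cannot be made small on a given instance.
- Vavasis [20] allows any rank in quadratic problems with one knapsack constraint.
- Bienstock and Muñoz [4] treat polynomial programs of bounded treewidth, with a tolerance in all constraints, including the linear ones.
- The multistage bounds of Zhang and Sun [21] depend on exact penalty constants for the coupling equations.

The last two restrictions matter. The system $x_1=0$, $x_{i+1}=2x_i$, $0\le x_i\le1$, $2-x_k^2\le1+\varepsilon$ has no solution for $\varepsilon<1$. Yet the point $x_i=2^{i-k}$ violates just one equation, by $2^{1-k}$.

Our aim is to obtain (1.1) in finitely many steps, without exponential dependence on the rank and without error bounds or penalty constants. Put $\ell=1+\ln k$. Throughout, constants in $O(\cdot)$ depend only on $w$ and $m$. The algorithm examines $O(\log(2+\theta^{-1}\ln\Gamma))$ objective levels, where $\Gamma$ is the ratio of objective gaps defined in (4.1). Depending on the procedure chosen, each level costs

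$$O\big(k\,(k/\theta)^{(w+m-1)/2}\big)\qquad\text{or}\qquad O\big(k\ell\,(\ell/\theta)^{24w}\,\theta^{-(m-1)/2}\big)$$

convex subproblems. For $k=1$ both bounds reduce to the classical order of polytope approximation [6], for which we claim no novelty. The contribution is the passage to arbitrary $k$.

Sec. 2 contains the two geometric results on which the method rests. Sec. 3 turns them into procedures for the basic subproblem, and Sec. 4 gives the algorithm and the main theorem. In Sec. 5 we derive a polynomial time bound for linear data. Sec. 6 gives lower bounds.

## 2. Basic Subproblem and Decomposition along the Tree

First replace $x_v$ by $(x_v,y_v)$, $D_v$ by the compact convex set
$$\{(x_v,y_v)\mid x_v\in D_v,\ y_v\in Y_v,\ y_v-g_v(x_v)\in K_v\},$$
and $g_v(x_v)$ by $y_v$. By (A2), $\varphi_v(g_v(x_v))\le\varphi_v(y_v)$ on this set, with equality for $y_v=g_v(x_v)$. So it suffices to solve the new problem, and we assume from now on that each $g_v$ is linear.

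Write $f_v=\varphi_v\circ g_v$. By (A3),

$$|f_v((1-\lambda)x_v+\lambda x_v')-f_v(x_v)|\le\theta L_v\qquad(x_v,x_v'\in D_v,\ 0\le\lambda\le\theta). \tag{2.1}$$

A *convex subproblem* is the minimization of an explicit convex function under linear constraints and constraints of membership in the sets $D_v$. As in [18], such problems are assumed to be solved exactly. With the single exception of (2.3), each of our subproblems contains each $D_v$ at most once.

The basic subproblem, also taken from [18], is

$$q(\gamma)=\min\{f(x)\mid x\in D,\ \langle c,x\rangle\le\gamma\}. \tag{Q$_\gamma$}$$

The level constraint involves one block and can be absorbed into its set $D_v$. In Secs. 2 and 3 we therefore simply minimize $f$ over $D$.

The first result repairs violated coupling equations. The point is to measure a violation against the projection of $D$ itself. For an edge $e=uv$ and $x\in D$, put $\pi_e(x)=A_{uv}x_u=A_{vu}x_v$.

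**Theorem 1.** *Let $\sigma>0$, and let points $p^v\in D$ $(v\in T)$ satisfy*
$$\pi_e(p^u)-\pi_e(p^v)\in\sigma\,(\pi_e(D)-\pi_e(D))\quad\text{for every edge } e=uv. \tag{2.2}$$
*Then there are $x\in D$ and $0\le\lambda\le k\sigma$ such that $x_v\in(1-\lambda)p^v_v+\lambda D_v$ for all $v$.*

*Proof.* Let $r_e(x)=A_{uv}x_u-A_{vu}x_v$ and $\hat x=(p^v_v)_{v\in T}$. Fix $e=uv$. By (2.2), $r_e(\hat x)=\sigma(\pi_e(x')-\pi_e(x''))$ for some $x',x''\in D$.

Let $x^e$ agree with $x''$ on the component of $T-e$ containing $u$, and with $x'$ on the other component. Then $x^e\in\prod_vD_v$ and $\sigma r_e(x^e)=-r_e(\hat x)$, while all other residuals of $x^e$ vanish. Hence the convex combination
$$x=\frac{\hat x+\sigma\sum_e x^e}{1+(k-1)\sigma}$$
satisfies every coupling equation and has the required form. ∎

Theorem 1 loses a factor $k$, which will be raised to a power depending on $w$ and $m$. To avoid this, we use a balanced hierarchy of subtrees of a standard kind (cf. [8]).

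Start from $T$. In each round, split every current subtree with more than one node by deleting an edge, as follows.

- If at most three edges leave the subtree, choose the edge so that each part has at most $3/4$ of its nodes. The edge from a centroid to its largest branch does this. At most four edges leave each part.
- If four edges leave it, choose an edge that separates two of them from the other two. Such an edge exists because degrees are at most three. Three edges leave each part.

Singletons are carried over unchanged. Read backwards, the rounds give partitions $\mathcal I_0,\dots,\mathcal I_h$ of $T$, where $h=O(\ell)$, $\mathcal I_0$ consists of singletons, and $\mathcal I_h=\{T\}$. We call their members *pieces*, and regard members of different partitions as different pieces. For $j\ge1$, a piece in $\mathcal I_j$ is the union of one or two *children* in $\mathcal I_{j-1}$.

For a piece $I$, let $D_I$ be the set of all $(x_v)_{v\in I}\in\prod_{v\in I}D_v$ that satisfy the equations of the edges inside $I$. Put
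$$f_I=\sum_{v\in I}f_v,\qquad L_I=\sum_{v\in I}L_v,\qquad \pi_I(x)=(A_{vu}x_v)_{v\in I,\ u\notin I},$$
where the last index runs over the edges leaving $I$. Identify the affine hull of $\pi_I(D)$ with $R^{d_I}$, where $d_I\le4w$, and let $S_I$ be the intersection of this hull with $\pi_I(D_I)$. Thus $S_I$ is a convex body in $R^{d_I}$ containing $\pi_I(D)$.

Consider the *centering problem*

$$\max\Big\{\sum_I L_I\sum_{i=1}^{d_I}\ln (H_I)_{ii}\ \Big|\ x\in D,\ \ \pi_I(x)\pm H_Ie^i\in S_I\ \text{ for all } I,i\Big\}. \tag{2.3}$$

Here $e^i$ is the $i$th unit vector, and $H_I$ ranges over upper triangular matrices with positive diagonal. This is a convex problem in which each $D_v$ occurs $O(\ell)$ times.

The problem is feasible, since a relative interior point of $D$ is mapped into the interior of every $S_I$. The maximum is attained, since the exponential of the objective is continuous on the compact set obtained by allowing zero diagonal entries. Let $\bar x,(H_I)$ be optimal, and put
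$$\bar s_I=\pi_I(\bar x),\qquad \|u\|_I=\|H_I^{-1}u\|_1 .$$

The next result says that, on average over the pieces, every point of $D$ is at bounded distance from $\bar x$. It is an analogue of a familiar property of analytic centers [15], with cross-polytopes inscribed in Macbeath regions [12] in place of a barrier.

**Theorem 2.** (i) *If $\|u\|_I\le1$, then $\bar s_I+u\in\pi_I(D_I)$.*

(ii) *Let $\kappa=2^{4w+1}(4w+1)!$. For every $x\in D$,*
$$\sum_I L_I\,\|\pi_I(x)-\bar s_I\|_I\le\kappa(4w+2)(h+1)L .$$

*Proof.* Part (i) follows from the convexity of $S_I$.

For (ii), let $\Phi_I(s)$ be the supremum of $\ln\det H$ over upper triangular $H$ with positive diagonal and $s\pm He^i\in S_I$ for all $i$. We put $\Phi_I=0$ if $d_I=0$. The function $\Phi_I$ is concave, it is finite near $\bar s_I$, and $\Phi_I(\bar s_I)=\ln\det H_I$.

Put $u_I=\pi_I(x)-\bar s_I$, and let $\Phi_I'$ be the directional derivative of $\Phi_I$ at $\bar s_I$ along $u_I$. Optimality gives $\sum_IL_I\Phi_I'\le0$. Since $\sum_IL_I=(h+1)L$, it suffices to prove

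$$\|u_I\|_I\le\kappa(\Phi_I'+4w+2). \tag{2.4}$$

We drop the index $I$ and may assume $d\ge1$. Since $\bar s+u\in S$,
$$\bar s+\alpha u\pm(1-\alpha)He^i\in S\qquad(0\le\alpha\le1). \tag{2.5}$$
Hence $\Phi'\ge-d$, which proves (2.4) when $\|u\|\le2\kappa$.

Otherwise let $\alpha=\kappa/\|u\|<1/2$ and
$$M=\operatorname{conv}\{\pm\alpha u,\ \pm\tfrac12He^1,\dots,\pm\tfrac12He^d\}.$$
By (2.5), and because $\bar s,\ \bar s+2\alpha u\in S$, we have $\bar s+\alpha u+M\subset S$. Some coordinate of $H^{-1}u$ has modulus at least $\|u\|/d$. Replacing the corresponding vector $\frac12He^i$ by $\alpha u$ gives a cross-polytope in $M$, so
$$\operatorname{vol}M\ge\frac{2^d}{d!}\,2^{1-d}\,\frac{\kappa}{d}\det H\ge2^{d+2}\det H .$$

Let $M_i=M\cap\operatorname{span}(e^1,\dots,e^i)$, and let the $i$th column of $H'$ be a point of $M_i$ with largest $i$th coordinate. By the Brunn–Minkowski inequality, the central section of a symmetric convex body is the largest among its parallel sections. Thus $\operatorname{vol}_iM_i\le2H'_{ii}\operatorname{vol}_{i-1}M_{i-1}$, and
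$$\det H'\ge2^{-d}\operatorname{vol}M\ge4\det H .$$
The matrix $H'$ is upper triangular and admissible at $\bar s+\alpha u$. By concavity, $\Phi'\ge(\ln4)/\alpha\ge\|u\|/\kappa$, which gives (2.4). ∎

## 3. Implementation of the Basic Subproblem

We need a known tool, which combines the choice of axes of [3] with the construction of [6], as in the theory of kernels [1]. The proof is included to show which subproblems occur. An *operation* means an arithmetic operation or comparison, a linear operation on stored vectors, or an evaluation of some $\varphi_v$.

**Proposition 1.** *Let $C$ be a nonempty compact convex set, $z$ a linear map of rank at most $d$, and $S=z(C)$.*

(i) *With $2d$ linear optimizations over $C$ one obtains a norm on $\operatorname{span}(S-S)$ such that $\|u\|\le2^d$ on $S-S$, and every $u$ with $\|u\|\le1$ can be written explicitly as $z(x')-z(x'')$ with $x',x''\in C$.*

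(ii) *Let $d\ge1$ and $0<\delta\le1$. With $O(\delta^{-(d-1)/2})$ convex minimizations over $C$ and $O(\delta^{-2d})$ operations, one obtains a set $Z\subset C$ of $O(\delta^{-d})$ points such that every $x\in C$ has a $p\in Z$ with $z(p)-z(x)\in\delta(S-S)$. The constants here depend on $d$.*

*Proof.* (i) Regard $z$ as a map into $R^d$. In each of $d$ rounds, choose $t\ne0$ orthogonal to all vectors stored so far, and find a maximizer $p$ and a minimizer $p'$ of $\langle t,z(x)\rangle$ over $C$. If the two values agree, store $t$, which is orthogonal to $S-S$. Otherwise store $z(p)-z(p')$.

The stored vectors are independent, so those of the second kind form a basis $b^1,\dots,b^r$ of $\operatorname{span}(S-S)$. Define $\|\sum\xi_ib^i\|=\sum|\xi_i|$. The unit ball is the convex hull of the $\pm b^i$, which gives the explicit representation.

If $t^i$ produced $b^i$, then $\langle t^i,b^j\rangle=0$ for $j<i$, and $|\langle t^i,u\rangle|\le\langle t^i,b^i\rangle$ on $S-S$. So the coordinates of $u\in S-S$ satisfy $|\xi_i|\le1+\sum_{j>i}|\xi_j|$, whence $\|u\|\le2^d$.

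(ii) We may assume $r\ge1$. Use the coordinates $\xi$, with origin in $S$, and their Euclidean structure. Put $\eta=\delta/(2d)$. On the boundary of the cube $[-2^d-1,2^d+1]^r$ take a $\sqrt\eta$-net of $O(\eta^{-(r-1)/2})$ points. For each net point find the nearest point of $S$, together with a preimage in $C$. Let $S'$ be the convex hull of these nearest points.

Given a unit vector $t$, let $s$ maximize $\langle t,\cdot\rangle$ on $S$, and let $o=s+\lambda t$ lie on the boundary of the cube, with $\lambda\ge1$. Let $o'$ be a net point within $\sqrt\eta$ of $o$, with nearest point $s'$. Since $\langle o'-s',s-s'\rangle\le0$,
$$\lambda\langle t,s-s'\rangle\le\langle o-o',s-s'\rangle-|s-s'|^2\le\eta/4 .$$
Thus every point of $S$ is within Euclidean distance $\eta/4$ of $S'$.

In each cube of a grid of mesh $\eta$ that meets $S'$, choose a point of $S'$, and put the corresponding convex combination of preimages into $Z$. Each choice is a linear program with $O(d)$ constraints besides nonnegativity, solvable in linear time [13]. Every point of $S$ is within $\sqrt r\,\eta/4+r\eta\le\delta$ of $z(Z)$ in the norm of (i). ∎

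Our first procedure rests on Theorem 1.

**Procedure A.** Put $\delta=\theta/(2^{w+1}k)$.

1. For each node $v$, apply Proposition 1(ii) to $C=D$ and $z(x)=(A_vx_v,g_v(x_v))$, obtaining $Z_v\subset D$. For each edge $e$, apply Proposition 1(i) to $C=D$ and $\pi_e$, obtaining a norm $\|\cdot\|_e$.
2. By dynamic programming on $T$, choose points $p^v\in Z_v$ that minimize $\sum_vf_v(p^v_v)$ subject to $\|\pi_e(p^u)-\pi_e(p^v)\|_e\le\theta/k$ for every edge $e=uv$.
3. Return the point given by Theorem 1 with $\sigma=\theta/k$.

**Proposition 2.** *Procedure A returns $x\in D$ with $f(x)\le\min_Df+2\theta L$. It uses $O(k(k/\theta)^{(w+m-1)/2})$ convex subproblems and $O(k(k/\theta)^{2(w+m)})$ operations.*

*Proof.* Let $x^*$ minimize $f$ on $D$, and let $p^v\in Z_v$ approximate $x^*$ as in Proposition 1(ii). Then $f_v(p^v_v)\le f_v(x_v^*)+\theta L_v$ by (A3). Also $\|\pi_e(p^v)-\pi_e(x^*)\|_e\le2^w\delta$ for every edge $e$ at $v$. So these points are admissible in step 2, whose optimal value is therefore at most $f(x^*)+\theta L$.

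By Proposition 1(i), every admissible choice satisfies (2.2) with $\sigma=\theta/k$. Theorem 1 then gives $\lambda\le\theta$, and by (2.1) step 3 adds at most $\theta L$. The counts follow from Proposition 1, since step 2 takes $O(k\max_v|Z_v|^2)$ operations. ∎

The second procedure rests on Theorem 2. It builds, for each piece $I$, a list of *entries* $(E,\beta)$, where $E\subset D_I$ is convex and $\beta$ is an upper bound for $f_I$ on $E$. Put
$$\tau=\frac{\theta}{h+1},\qquad \Lambda=\frac{\kappa(4w+2)(h+1)}{\theta},\qquad E_I(p)=(1-\tau)p+\tau D_I .$$

**Procedure B.**

1. Find the affine hulls of the sets $\pi_I(D)$ by Proposition 1(i), and solve (2.3). For each piece $I$, cover $\{s\in R^{d_I}\mid\|s-\bar s_I\|_I\le\Lambda\}$ by $O((\Lambda/\tau)^{4w})$ parallelepipeds, called *cells*, of $\|\cdot\|_I$-diameter at most $\tau$. Start the list of $I$ with the *default entry* $(D_I,\ f_I(\bar x)+L_I)$.
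2. For each $I=\{v\}\in\mathcal I_0$ and each cell $\Xi$ of $I$, let $C=\{p\in D_v\mid\pi_I(p)\in\Xi\}$. If $C\ne\emptyset$, find $p\in C$ with $f_v(p)\le\min_Cf_v+\theta L_v$, using Proposition 1(ii) with $z=g_v$ and $\delta=\theta$. Add the entry $(E_I(p),\ f_v(p)+\theta L_v)$.
3. For $j=1,\dots,h$, each $I\in\mathcal I_j$ and each cell $\Xi$ of $I$, consider all choices of one entry $(E_i,\beta_i)$ for each child $I_i$. For each choice solve the convex system
$$p\in D_I,\qquad p|_{I_i}\in E_i\ \text{ for each child},\qquad \pi_I(p)\in\Xi. \tag{3.1}$$
If some choice is solvable, take one with least $\sum_i\beta_i$, with a solution $p$, and add the entry $(E_I(p),\sum_i\beta_i)$.
4. Return any point of an entry of the piece $T\in\mathcal I_h$ with least $\beta$.

**Proposition 3.** *Procedure B returns $x\in D$ with $f(x)\le\min_Df+4\theta L$. It uses $O(k\ell(\ell/\theta)^{24w}\theta^{-(m-1)/2})$ convex subproblems and $O(k\ell(\ell/\theta)^{24w}\theta^{-2m})$ operations.*

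*Proof.* We first show that the bounds $\beta$ are valid. Put $\lambda_j=1-(1-\tau)^{h-j}$ for $-1\le j\le h$. We claim that every entry of a piece $I\in\mathcal I_j$ satisfies

$$f_I\le\beta\quad\text{on }(1-\lambda_j)E+\lambda_jD_I. \tag{3.2}$$

For default entries this follows from (A3). For the others, convexity of $D_I$ gives
$$(1-\lambda_j)E_I(p)+\lambda_jD_I=(1-\lambda_{j-1})p+\lambda_{j-1}D_I .$$
If $j=0$, then (3.2) follows from (2.1), because $\lambda_{-1}\le(h+1)\tau=\theta$. If $j\ge1$, the restriction of this set to a child $I_i$ lies in $(1-\lambda_{j-1})E_i+\lambda_{j-1}D_{I_i}$, and (3.2) follows by induction. In particular, the returned point lies in $D$, and its value is at most the least $\beta$ in the last list.

Next we show that this list contains a good entry. Let $x^*$ minimize $f$ on $D$, and put
$$x^j=\bar x+(1-\tau)^j(x^*-\bar x)\in D .$$
Call a piece $I$ *remote* if $\|\pi_I(x^*)-\bar s_I\|_I>\Lambda$. Let $\rho_I$ be the sum of $L_J$ over the remote pieces $J$ among $I$ and its descendants. By Theorem 2(ii), $\rho_T\le\theta L$. We claim that each $I\in\mathcal I_j$ has an entry with

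$$\pi_I(x^{j+1})\in\pi_I(E),\qquad \beta\le f_I(x^*)+2\theta L_I+2\rho_I. \tag{3.3}$$

If $I$ is remote, the default entry will do, since $f_I(\bar x)+L_I\le f_I(x^*)+2L_I$.

Otherwise $\pi_I(x^j)$ lies in some cell $\Xi$. This cell receives an entry $(E_I(p),\beta)$ satisfying the inequality in (3.3), as we check in two cases.

- If $j=0$, this holds because $x_v^*$ belongs to the set $C$ of step 2.
- If $j\ge1$, take the entries of the children given by induction, and points $p^i\in E_i$ with $\pi_{I_i}(p^i)=\pi_{I_i}(x^j)$. Since $x^j\in D$, these points satisfy the equation of the edge between the children, if there are two. Together they solve (3.1). Hence $\beta\le\sum_i\beta_i$, and the inequality follows.

It remains to check the inclusion in (3.3) for this entry. Both $\pi_I(p)$ and $\pi_I(x^j)$ lie in $\Xi$, so the vector $u=\frac{1-\tau}{\tau}(\pi_I(x^j)-\pi_I(p))$ has $\|u\|_I\le1$. By Theorem 2(i),
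$$\pi_I(x^{j+1})=(1-\tau)\pi_I(x^j)+\tau\bar s_I=(1-\tau)\pi_I(p)+\tau(\bar s_I+u)\in\pi_I(E_I(p)).$$
This proves (3.3). For the last piece it gives $\beta\le f(x^*)+4\theta L$.

Finally, there are at most $k(h+1)$ pieces, each with at most $N=O((\ell/\theta)^{8w})$ cells and $N+1$ entries. Step 1 uses $O(k\ell)$ subproblems, step 2 uses $O(kN\theta^{-(m-1)/2})$, and step 3 uses $O(k\ell N^3)$. The operations are counted in the same way. ∎

## 4. Algorithm and Finite Convergence

We return to (P). Let $a$ minimize $\langle c,x\rangle$ over $D$, and put
$$\underline\gamma=\langle c,a\rangle,\qquad\Delta=\max_{x\in D}\langle c,x\rangle-\underline\gamma,\qquad\gamma_j=\underline\gamma+(1-\theta)^j\Delta .$$
For $\gamma\ge\underline\gamma$, let $x(\gamma)$ be the point returned by Procedure A or B for (Q$_\gamma$). To *test* an index $j$ is to compute $x(\gamma_j)$. The index is *accepted* if $f(x(\gamma_j))\le1+\varepsilon/2$, and *rejected* otherwise.

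**Algorithm**

*Step 0.* Compute $x(\underline\gamma)$. If $f(x(\underline\gamma))\le1+\varepsilon$, return this point.

*Step 1.* Test $j=0$. If it is rejected, report that (P) is infeasible.

*Step 2.* Test $j=1,2,4,\dots$ until an index is rejected. Then bisect, always keeping an accepted index below a rejected one, until some $j$ is accepted and $j+1$ is rejected.

*Step 3.* Return $(1-\theta)x(\gamma_j)+\theta a$.

Let $\gamma'=\min\{\langle c,x\rangle\mid x\in D,\ f(x)\le1+\varepsilon/2\}$, and define

$$\Gamma=\frac{\Delta}{\gamma'-\underline\gamma}\quad\text{if }\underline\gamma<\gamma'<+\infty,\qquad\Gamma=1\quad\text{otherwise}. \tag{4.1}$$

**Theorem 3.** *Under* (A1)–(A3) *the Algorithm is finite. It returns an $\varepsilon$-approximate optimal solution of* (P), *or correctly reports that* (P) *is infeasible. With $\theta=\varepsilon/(10L)$, $\ell=1+\ln k$ and $\nu=\log(2+\theta^{-1}\ln\Gamma)$, the total number of convex subproblems is*

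(a) $O\big(\nu\,k\,(k/\theta)^{(w+m-1)/2}\big)$ *with Procedure A;*

(b) $O\big(\nu\,k\ell\,(\ell/\theta)^{24w}\,\theta^{-(m-1)/2}\big)$ *with Procedure B.*

*The constants depend only on $w$ and $m$.*

*Proof.* By Propositions 2 and 3, $x(\gamma)$ is feasible for (Q$_\gamma$) and
$$f(x(\gamma))\le q(\gamma)+2\varepsilon/5. \tag{4.2}$$

A point returned in Step 0 has the least possible cost, so it satisfies (1.1). If $j$ is rejected, then $q(\gamma_j)>1$ by (4.2), so $\gamma_j<\gamma^*$. For $j=0$ this means that (P) is infeasible.

The point returned in Step 3 lies in $D$, and its cost is at most $(1-\theta)\gamma_j+\theta\underline\gamma=\gamma_{j+1}<\gamma^*$. By (2.1), the value of $f$ there is at most $1+\varepsilon/2+\theta L<1+\varepsilon$.

It remains to count the tests. If $\gamma'=\underline\gamma$, the Algorithm stops in Step 0, by (4.2). If $\gamma'=+\infty$, it stops in Step 1 at the latest. Otherwise every accepted index satisfies $\gamma_j\ge\gamma'$, hence $j\le\theta^{-1}\ln\Gamma$. So Step 2 makes $O(\nu)$ tests, and the bounds follow from Propositions 2 and 3. ∎

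*Remark 1.* Part (a) also holds for $k$ separate constraints $\varphi_v(g_v(x_v))\le1$. Take $f=\max_vf_v$ and $L=\max_vL_v$, and minimize the maximum in step 2 of Procedure A. The proofs are unchanged.

*Remark 2.* The numbers $L_v$ need not be known if each $\varphi_v$ is quasiconcave, as in [18], and continuous on a convex neighborhood of $Y_v$. Treat $\theta$ as a small trial parameter. In step 2 of Procedure A, replace $f_v(p^v_v)$ by the least value of $\varphi_v$ at the vertices of the cube with center $g_v(p^v_v)$ and half-side $\theta\operatorname{diam}Y_v$. By quasiconcavity and the proof of Proposition 2, the optimal value $\beta$ of that step is at most $q(\gamma)$.

Restart with $\theta/2$ whenever $f(x(\gamma))>\beta+2\varepsilon/5$, or the point of Step 3 has $f>1+\varepsilon$. As long as these checks are passed, (4.2) holds. So each run is finite, and a run that passes all checks is correct. By uniform continuity, all checks are passed once $\theta$ is small enough.

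*Remark 3.* We have not used [18, Theorem 4], which needs a correction as printed. Take $D=[0,1]^2$, $c=(1,1)$, $g(x)=x_1$, $K=\{0\}$, $\varphi(y)=2-y$, $a=0$, and the initial incumbent $(1,1)$. The method of [18] finds a point with $\varphi(g(x))=1$ and adds the cut $t\ge-1/(1-\varepsilon)$, which is already present. It then repeats this step with an incumbent of cost 2, whereas $\gamma^*=1$.

## 5. The Case of Linear Programs with a Separable Reverse Convex Constraint

For polyhedral data the ratio $\Gamma$ can be eliminated.

**Theorem 4.** *Fix $w$ and $m$, and assume* (A1)–(A3). *Suppose that the $D_v$ and $Y_v$ are polytopes given by inequalities, the $g_v$ are affine with $K_v=\{0\}$, and all data are rational. Suppose also that the $\varphi_v$ take rational values at rational points and can be evaluated there in polynomial time. Then the Algorithm with Procedure A runs in time polynomial in the input length and $L/\varepsilon$.*

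*Proof.* Suppose Step 2 is reached. Then $q(\underline\gamma)>1+3\varepsilon/5$ by (4.2), and $\Delta>0$. Let $\omega$ be the least positive value of $\langle c,x\rangle-\underline\gamma$ at a vertex of $D$. The number $\ln(\Delta/\omega)$ is polynomial in the input length.

Let $x\in D$ have cost at most $\underline\gamma+\theta\omega$. In a representation of $x$ as a convex combination of vertices, those of cost above $\underline\gamma$ have total weight at most $\theta$. By (2.1),
$$f(x)\ge q(\underline\gamma)-\theta L>1+\varepsilon/2 .$$
Hence $\Gamma\le\Delta/(\theta\omega)$. So all tested indices, and the encoding lengths of the tested levels, are polynomially bounded.

In Proposition 1 we can use rational nets. All subproblems are then linear or convex quadratic programs, which are exactly solvable in polynomial time [11]. Within one call of Procedure A, chains of subproblems whose data depend on one another have length bounded in terms of $w+m$. Thus all numbers have polynomial length, and Proposition 2 completes the proof. ∎

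As an application, consider

$$\min\Big\{\langle c,x\rangle\ \Big|\ Ax=b,\ \ l\le x\le u,\ \ \sum_{j=1}^n\varphi_j(x_j)\le1\Big\}, \tag{5.1}$$

where the $\varphi_j$ are Lipschitz and the nonconvex constraint may have full rank $n$. Suppose we are given a rooted binary tree whose leaves are the columns of $A$. Suppose also that, for the set $J$ of columns below any node, the space
$$U_J=\operatorname{span}A_J\cap\operatorname{span}A_{J^c}$$
has dimension at most $t$. Such branch decompositions were used for integer programs in [7].

Translate by a point satisfying the linear constraints, so that $b=0$. Then $A_Jx_J\in U_J$ whenever $Ax=0$. Give each leaf its variable $x_j$. Give each inner node the vectors $(A_Jx_J,\langle c_J,x_J\rangle)\in U_J\times R$ of its two children, confined to a sufficiently large box, and the function $\varphi_v=0$. The edge equations express that these vectors add up along the tree. The root imposes $Ax=0$ and carries the objective.

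This is (P) with $k=2n-1$, $m=1$ and $w\le2t+2$. So for fixed $t$, Theorem 3 applies to (5.1), and Theorem 4 applies under its rationality and evaluation hypotheses. Two cases are worth noting.

- If $A$ has $p$ rows, every tree gives $t\le p$.
- If $A$ is the incidence matrix of a network, vectors in $U_J$ are supported on the vertices incident with both $J$ and $J^c$. Hence networks of bounded treewidth admit a bounded $t$ [17]. This covers capacitated flows on such networks with a separable Lipschitz concave budget constraint.

## 6. Lower Bounds

Procedure A learns about $D$ only by minimizing convex functions over it. We show that no deterministic method of this kind has a smaller exponent of $1/\varepsilon$ than Theorem 3(a). The proof is the classical argument of hiding a small cap on a ball.

**Theorem 5.** *Fix $w\ge0$ and $m\ge1$. Consider a deterministic algorithm that has access to $D$ only by submitting a closed convex function, possibly taking the value $+\infty$, and receiving its minimum over $D$ and, if this is finite, some minimizer. Suppose it always returns an $\varepsilon$-approximate optimal solution or correctly reports infeasibility. Then for $0<\varepsilon\le1$ it makes $\Omega(\varepsilon^{-(w+m-1)/2})$ such calls on some instance with $k=w+1$, concave quadratic $\varphi_v$, and $L=O(1)$.*

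*Proof.* Let $T$ be the path $0,1,\dots,w$, and let $c=0$. Block 0 is $(y,s)\in D_0\subset R^m\times R^w$. Every other block is a copy of $s$ in $[-2,2]^w$, and the edges equate the copies. So $D$ can be identified with $D_0$. Take $Y_v=[-2,2]^m$ and $K_v=\{0\}$. Assign the term $2+2\varepsilon-|y|^2$ to node 0 and the term $-s_i^2$ to node $i$. Then
$$f=2+2\varepsilon-|(y,s)|^2 .$$

Let $B$ be the unit ball of $R^{m+w}$. Choose unit vectors $u^1,\dots,u^N$ at mutual distances at least $3\sqrt\varepsilon$, with $N=\Omega(\varepsilon^{-(w+m-1)/2})$. Put $B_i=\operatorname{conv}(B\cup\{(1+\varepsilon)u^i\})$. If $D_0=B$, then $f\ge1+2\varepsilon$ on $D$, so the algorithm must report infeasibility. If $D_0=B_i$, then (P) is feasible.

Run the algorithm with $D_0=B$. Let $\psi$ be a submitted function, with minimum $\alpha\le+\infty$ over $B$. The convex set $G=\{\psi<\alpha\}$ misses $B$, so it lies in a halfspace $\langle u,\cdot\rangle\ge1$ with $|u|=1$.

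The answer given remains valid for $B_i$ unless $G$ meets $B_i\setminus B$. In that case $(1+\varepsilon)\langle u,u^i\rangle\ge1$, so $|u-u^i|<\sqrt{2\varepsilon}$. This holds for at most one $i$. After fewer than $N$ calls, some $B_i$ is therefore consistent with all answers, and the algorithm wrongly reports infeasibility for it. ∎

Finally, the dependence on $L/\varepsilon$ in Theorem 4 cannot be made polylogarithmic unless P = NP, even for (5.1) with one equation. Given positive integers $a_j$ and $b$, consider
$$\sum_ja_jx_j=b,\qquad 0\le x_j\le1,\qquad 1+\sum_jx_j(1-x_j)\le1,$$
with $\varepsilon=1/(4\max_ja_j)$. The feasible points are exactly the solutions of the subset sum problem. Rounding an $\varepsilon$-approximate solution to the nearest 0–1 vector changes $\sum_ja_jx_j$ by at most $2\varepsilon\max_ja_j=1/2$, and hence yields such a solution.

## References

1. P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, Approximating extent measures of points, *Journal of the ACM* **51** (2004) 606–635.
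2. J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, *Mathematics of Operations Research* **1** (1976) 225–245.
3. U. Betke and M. Henk, Approximating the volume of convex bodies, *Discrete and Computational Geometry* **10** (1993) 15–21.
4. D. Bienstock and G. Muñoz, LP formulations for polynomial optimization problems, *SIAM Journal on Optimization* **28** (2018) 1121–1150.
5. G. Bigi, A. Frangioni, and Q. Zhang, Outer approximation algorithms for canonical DC problems, *Journal of Global Optimization* **46** (2010) 163–189.
6. E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Mathematical Journal* **16** (1975) 852–853.
7. W. H. Cunningham and J. Geelen, On integer programming and the branch-width of the constraint matrix, in: *Integer Programming and Combinatorial Optimization*, Springer, 2007, pp. 158–166.
8. G. N. Frederickson, Data structures for on-line updating of minimum spanning trees, with applications, *SIAM Journal on Computing* **14** (1985) 781–798.
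9. V. Goyal and R. Ravi, An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set, *Operations Research Letters* **41** (2013) 191–196.
10. J. A. Kelner and E. Nikolova, On the hardness and smoothed complexity of quasi-concave minimization, in: *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 2007.
11. M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, Polynomial solvability of convex quadratic programming, *Soviet Mathematics Doklady* **20** (1979) 1108–1111.
12. A. M. Macbeath, A theorem on non-homogeneous lattices, *Annals of Mathematics* **56** (1952) 269–293.
13. N. Megiddo, Linear programming in linear time when the dimension is fixed, *Journal of the ACM* **31** (1984) 114–127.
14. S. Mittal and A. S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, *Mathematical Programming* **141** (2013) 103–120.
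15. Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
16. F. M. Pirani, DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319, 2026.
17. N. Robertson and P. D. Seymour, Graph minors. X. Obstructions to tree-decomposition, *Journal of Combinatorial Theory, Series B* **52** (1991) 153–190.
18. H. Tuy and N. D. Nghia, Decomposition algorithm for reverse convex programs, *Vietnam Journal of Mathematics* **28** (2000) 43–55.
19. M. Udell and S. Boyd, Bounding duality gap for separable problems with linear constraints, *Computational Optimization and Applications* **64** (2016) 355–378.
20. S. A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Mathematical Programming* **57** (1992) 279–311.
21. S. Zhang and X. A. Sun, Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization, *Mathematical Programming* **196** (2022) 935–985.
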